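# Incremental stability of a scalar conservation law with nonlocal velocity: thresholds for the measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the re-entrant manufacturing model with velocity $A/(B+W)$, where $W$ is the total mass, under outflux feedback with gain $k\in(0,1)$ and a bounded, uniformly continuous measurement error $d$. This closed loop is input-to-state stable. We ask whether two non-negative solutions driven by the same error approach each other. They do if $\|d\|_\infty<B(1-k)/k$, and no larger constant works for all equilibria. For each fixed equilibrium they also do if the $L^2$-norms of $d$ over unit time intervals are small enough. The exponent $2$ is critical: for every $p\in[1,2)$, there are smooth periodic errors with arbitrarily small $L^p$-norms over unit intervals that produce chaos. Finally, below the amplitude threshold and under a CFL condition, non-negative solutions of the upwind scheme contract in a weak norm. For data of bounded variation and Lipschitz errors, they are first-order accurate in that norm uniformly in time.

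## 1. Introduction

In a semiconductor factory, items return to the same machines many times, so the speed of every item depends on the load of the whole plant. The continuum model of Armbruster et al. [2] describes this by
$$
\partial_t\rho+\lambda(W(t))\,\partial_x\rho=0,\qquad W(t)=\int_0^1\rho(t,x)\,dx, \tag{1.1}
$$
where $\rho(t,x)\ge0$ is the density of products at time $t\geq 0$ and stage $x\in[0,1]$. Throughout, the velocity is
$$
\lambda(s)=\frac{A}{B+s},\qquad A,B>0. \tag{1.2}
$$
The control is the influx $U(t)=\lambda(W(t))\rho(t,0)$. Well-posedness is treated in [5, 6].

Stabilization of an equilibrium $\rho^*\ge0$ by outflux feedback was analyzed by Coron and Wang [6]. Chen, Liu and Wang [4] obtained global results for (1.2) and its upwind discretization. Karafyllis and Krstic [10] proved robustness estimates for a feedback that measures $W$. The closest work to ours is that of Göttlich, Herty and Weldegiyorgis [8]. They include a measurement error $d$,
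$$
U(t)-\rho^*\lambda(\rho^*)=k\Big(\big(\rho(t,1)+d(t)\big)\lambda(W(t))-\rho^*\lambda(\rho^*)\Big), \tag{1.3}
$$
and establish input-to-state stability (ISS) for the equation and for the scheme.

All these results compare a solution with the equilibrium. If the error persists, ISS confines solutions to a neighborhood of $\rho^*$ but does not describe their behavior there. Does the error alone determine the long-term state of the factory, or does the initial load matter forever? This is a question of incremental stability [1]. Positive answers are known for classes of infinite-dimensional Lur'e systems [7]. On the other hand, Sontag [12] constructed ordinary differential equations that converge under all constant inputs and are chaotic under a periodic one. We know of no answer for (1.1)–(1.3). The system is linear when time is measured by the distance that products have traveled. The error, however, is prescribed in physical time, so different solutions meet it at different stages.

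In this paper, we answer the question for $k\in(0,1)$, non-negative solutions, and bounded, uniformly continuous errors. Set
$$
d_c:=\frac{B(1-k)}{k},\qquad [d]_p:=\sup_t\|d\|_{L^p(t,t+1)}.
$$

- If $\|d\|_\infty<d_c$, the initial state is forgotten, for every $\rho^*$. For every larger bound, a biased sinusoidal error within that bound has arbitrarily many periodic responses once $\rho^*$ is large.
- For fixed $\rho^*$, smallness of $[d]_p$ guarantees that the initial state is forgotten if and only if $p\ge2$. For $1\le p<2$ it does not exclude chaos.

Several tools are borrowed. Estimating the primitive of a difference of solutions in $L^1$ is familiar from [3, 11]. Our quadratic Lyapunov functions are modeled on [6]. The change of time is standard for processor-sharing queues [9], and the proof of chaos adapts covering relations [13].

Section 2 gives the sufficient conditions and Section 3 shows that they are sharp in the sense just described. Section 4 treats the upwind scheme, and Section 5 contains two examples.

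## 2. Incremental stability of a scalar conservation law with nonlocal velocity and measurement error

Let $k\in(0,1)$ and $\rho^*\ge0$, and let $d$ be bounded and measurable. We write
$$
M=B+W,\quad M^*=B+\rho^*,\quad \theta=\frac{\rho^*}{M^*},\quad \kappa=\frac{k}{1-k},\quad b=\kappa d .
$$
Thus $|d|<d_c$ means $|b|<B$. Dividing (1.3) by $\lambda(W)$ gives the closed-loop system
$$
\begin{cases}
\partial_t\rho+\lambda(W(t))\,\partial_x\rho=0,\\
\rho(t,0)=k\rho(t,1)+(1-k)\big(\theta M(t)+b(t)\big).
\end{cases} \tag{2.1}
$$
As in [6], weak solutions are represented along characteristics.

**Definition 2.1 (Solution).** A solution of (2.1) is a *non-negative* function $\rho\in C^0([0,\infty);L^2(0,1))$ of the form $\rho(t,x)=u(\tau(t)-x)$, where $\tau(t)=\int_0^t\lambda(W(s))\,ds$ and
$$
u(\tau(t))=k\,u(\tau(t)-1)+(1-k)\big(\theta M(t)+b(t)\big)\quad\text{for a.e. }t. \tag{2.2}
$$
Solutions for $t\in\mathbb R$ are defined in the same way.

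We denote the norm of $L^p(0,1)$ by $\|\cdot\|_p$. We also use the weaker norm
$$
\|\rho\|_*:=\|P[\rho]\|_1,\qquad P[\rho](x):=\int_0^x\rho+\kappa\int_0^1\rho .
$$

**Definition 2.2 (Forgetting).** System (2.1) *forgets its initial state* under $d$ if any two solutions with error $d$ satisfy $\|\rho_1(t)-\rho_2(t)\|_2\to0$ as $t\to\infty$.

**Theorem 2.3 (Errors below $d_c$).** Let $\rho^*\ge0$, $k\in(0,1)$, $R>0$ and $0\le D<d_c$. There are $\gamma,C>0$ such that any solutions $\rho_1,\rho_2$ with errors $|d_i|\le D$ and data $\|\rho_i(0)\|_2\le R$ satisfy
$$
\|\rho_1(t)-\rho_2(t)\|_*\le 2e^{-\gamma t}\|\rho_1(0)-\rho_2(0)\|_*+C\|d_1-d_2\|_{L^\infty(0,t)}. \tag{2.3}
$$
Moreover, (2.1) forgets its initial state under every uniformly continuous $d$ with $\|d\|_\infty<d_c$.

**Theorem 2.4 (Errors of small mean square).** For every $\rho^*\ge0$ and $k\in(0,1)$ there is $\delta>0$ such that (2.1) forgets its initial state under every bounded, uniformly continuous $d$ with $[d]_2\le\delta$. The number $\delta$ does not depend on $\|d\|_\infty$ or on the initial data.

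**Corollary 2.5 (Entrainment).** Let $d$ be bounded and uniformly continuous, with $\|d\|_\infty<d_c$ or $[d]_2\le\delta$. If $d$ is Hölder continuous, solutions approach each other exponentially in $L^2$. If $d$ is $T$-periodic and a solution exists, there is exactly one $T$-periodic solution, and it attracts all solutions.

**Remark 1.** If $d\ge-\theta d_c$, a solution exists for every non-negative $\rho_0\in L^2$. Indeed, while $\tau\le1$, the problem reduces to
$$
\dot\tau=\lambda(W),\quad \dot y=A\theta+b\lambda(W),\quad W=W(0)+(1-k)\Big(y-\int_{1-\tau}^1\rho_0\Big),
$$
with $\tau(0)=y(0)=0$. Extend $\lambda$ by $A/B$ to negative arguments and apply Carathéodory's theorem. Since $\dot y\ge0$, both $W$ and $u$ stay non-negative. The step lasts at least $B/A$ and can be repeated.

### An a priori bound and a transformation

Below, $c$ and $C$ are positive constants that may change from line to line. In this section a prime denotes $\lambda(W)^{-1}\frac{d}{dt}$. We first derive ISS in the form we need; compare [6, 8]. Put $v=\rho-\rho^*$, $w=W-\rho^*$, $\beta_0=(1-\theta)/\kappa$ and
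$$
\mathcal L=\int_0^1\big(1+\beta_0(1-x)\big)v^2\,dx-\theta w^2 .
$$
Then $(1-\theta)\|v\|_2^2\le\mathcal L\le(1+\beta_0)\|v\|_2^2$. With $j=w'=v(t,0)-v(t,1)$, the boundary condition reads $v(t,0)=\theta w+b-\kappa j$. Hence
$$
\mathcal L'=2bj-(1+2\kappa)j^2+\beta_0\big(v(t,0)^2-\|v\|_2^2\big).
$$
By convexity, $v(t,0)^2\le\theta\|v\|_2^2+2(b^2+\kappa^2j^2)/(1-\theta)$. Therefore
$$
\mathcal L'\le-\beta_0(1-\theta)\|v\|_2^2+(1+2/\kappa)\,b^2\le-c\mathcal L+Cd^2. \tag{2.4}
$$
In particular $\|\rho(t)\|_2$ is bounded and $B\le M(t)\le\overline M$. These bounds depend on the solution only through bounds for $\|\rho(0)\|_2$ and $\|d\|_\infty$.

Next, $\rho(t,0)+\kappa j=\theta M+b$ gives
$$
\partial_tP[\rho]=A\theta+\lambda(W)(b-\rho). \tag{2.5}
$$
For two solutions, set
$$
Z=P[\rho_1-\rho_2],\qquad m=W_1-W_2,\qquad \lambda_i=\lambda(W_i),\qquad g=\frac{\rho_2-b_2}{M_2},
$$
and let the prime refer to $\lambda_1$. Since $\lambda_2-\lambda_1=\lambda_1m/M_2$, equation (2.5) yields
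$$
Z'+\partial_xZ=mg+b_1-b_2,\qquad Z(t,0)=\kappa m,\qquad Z(t,1)=(1+\kappa)m. \tag{2.6}
$$
The function $Z$ is continuous and belongs to $H^1$ on bounded time strips, which justifies the computations below.

**Lemma 2.6.** Let $d$ be bounded and uniformly continuous. Suppose that for every $R$ there are $C,\gamma>0$ such that $\|\rho_1(t)-\rho_2(t)\|_*\le Ce^{-\gamma t}$ for all solutions with error $d$ and $\|\rho_i(0)\|_2\le R$. Then (2.1) forgets its initial state under $d$, and the conclusions of Corollary 2.5 hold.

*Proof.* For $0<\ell\le1$ we have $\|Z\|_\infty\le\ell^{-1}\|Z\|_1+\ell^{1/2}\|\rho_1-\rho_2\|_2$. Taking $\ell=e^{-2\gamma t/3}$ gives $|m(t)|\le Ce^{-\gamma t/3}$.

Fix $t$ and let $N=\lfloor At/(2\overline M)\rfloor$. For $0\le y\le N$, define $s_i(y)\in[t/2,t]$ by $\int_{s_i(y)}^t\lambda_i=y$. Then
$$
|s_1(y)-s_2(y)|\le\frac{\overline M}{A}\int_{t/2}^t|\lambda_1-\lambda_2|\le Ce^{-\gamma t/6}.
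$$
Iterating (2.2) gives
$$
\rho_i(t,x)=(1-k)\sum_{n=0}^{N-1}k^n(\theta M_i+b)\big(s_i(x+n)\big)+k^N\rho_i(s_i(N),x).
$$
The mass $W_2=\int_{\tau_2-1}^{\tau_2}u_2$ is uniformly $\frac12$-Hölder continuous, because $u_2$ is bounded in $L^2$ on unit intervals. If $\varpi$ is the modulus of continuity of $b$, we obtain
$$
\|\rho_1(t)-\rho_2(t)\|_2\le Ce^{-ct}+\varpi(Ce^{-ct}). \tag{2.7}
$$
This proves forgetting, with an exponential rate for Hölder errors.

Let $d$ be $T$-periodic and let $\rho$ be a solution. The translates $\rho(\cdot+nT)$ are solutions with uniformly bounded data. By (2.7), they form a Cauchy sequence in $L^2$, uniformly in $t\ge0$. The corresponding $W$ and $\tau$ converge locally uniformly and the $u$ converge in $L^2_{\rm loc}$, so (2.2) passes to the limit. The limit is a $T$-periodic solution. It is unique and attracting by (2.7). ∎

*Proof of Theorem 2.3.* Put $\eta=(B-\kappa D)/\overline M\in(0,1]$. Since $\rho_2\ge0$,
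$$
\|g\|_1\le\frac{W_2+\kappa D}{W_2+B}\le1-\eta. \tag{2.8}
$$
Let $\beta=\eta/(1+\kappa)$ and
$$
\mathcal V=\int_0^1\big(1+\beta(1-x)\big)|Z|\,dx ,
$$
so that $\|Z\|_1\le\mathcal V\le2\|Z\|_1$. By (2.6) and (2.8),
$$
\mathcal V'\le\big[(1+\beta)\kappa-(1+\kappa)+(1+\beta)(1-\eta)\big]|m|-\beta\|Z\|_1+2|b_1-b_2|. \tag{2.9}
$$
The bracket equals $-\beta\eta$. Hence $\mathcal V'\le-\frac\beta2\mathcal V+2|b_1-b_2|$. Integration gives (2.3) with $\gamma=\beta A/(2\overline M)$ and $C=4\kappa/\beta$. Lemma 2.6 gives the rest. ∎

*Proof of Theorem 2.4.* In this proof, $c$ and $C$ depend only on $A,B,k,\rho^*$. Since $A/(M^*+C\sqrt{\mathcal L})\le\lambda(W)\le A/B$, inequality (2.4) implies
$$
\frac{d\mathcal L}{dt}\le-\varphi(\mathcal L)+Cd^2,\qquad \varphi(s)=\frac{cs}{1+\sqrt s},
$$
and $\varphi$ is increasing. Let $r\in(0,1]$ and $\ell=(1-\theta)r^2/2$. On any interval $[t_0,t]$ where $\mathcal L\ge\ell$,
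$$
\mathcal L(t)\le\mathcal L(t_0)-\big(\varphi(\ell)-C\delta^2\big)(t-t_0)+C\delta^2 .
$$
If $C\delta^2<\min\{\ell,\varphi(\ell)\}$, then $\mathcal L$ reaches $[0,\ell]$ and stays below $2\ell$ afterwards. Thus every solution with $\|\rho(0)\|_2\le R$ satisfies $\|\rho(t)-\rho^*\|_2\le r$ after some time $t_R$.

Take two such solutions and $t\ge t_R$. Then $g=\theta+\tilde g$, where
$$
\tilde g=\frac{v_2-\theta w_2-b}{M_2},\qquad \|\tilde g\|_2\le\frac{2r+|b|}{B}.
$$
With $I=\int_0^1Z$, equation (2.6) gives
$$
\begin{aligned}
(\|Z\|_2^2)'&=-(1+2\kappa)m^2+2\theta mI+2m\textstyle\int_0^1 Z\tilde g,\\
I'&=-(1-\theta)m+m\textstyle\int_0^1\tilde g,\\
\Big(\textstyle\int_0^1(1-x)Z^2\Big)'&\le(\kappa^2+2)m^2-\tfrac12\|Z\|_2^2+2|m|\,\|Z\|_2\|\tilde g\|_2 .
\end{aligned}
$$
Consider
$$
\mathcal Q=\|Z\|_2^2+\frac{\theta}{1-\theta}I^2+\frac{2\kappa}{\kappa^2+2}\int_0^1(1-x)Z^2,
$$
which is equivalent to $\|Z\|_2^2$. The terms $2\theta mI$ cancel in its derivative, so
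$$
\mathcal Q'\le-m^2-c\|Z\|_2^2+C|m|\,\|Z\|_2\|\tilde g\|_2\le\big(-c+Cr^2+Cd^2\big)\mathcal Q .
$$
Fix $r$ with $Cr^2\le c/2$. Since $A/(M^*+1)\le\lambda_1\le A/B$, we get $\frac{d}{dt}\mathcal Q\le(-c+Cd^2)\mathcal Q$. For small $\delta$, the function $\mathcal Q$ therefore decays exponentially, and Lemma 2.6 applies. This also completes the proof of Corollary 2.5. ∎

## 3. Loss of incremental stability under periodic measurement errors

**Theorem 3.1 (The constant $d_c$ is optimal).** Let $k\in(0,1)$ and $\omega>0$. There are $c,C>0$, depending only on $A,B,k,\omega$, with the following property. For all $\rho^*\ge B$ and $\varepsilon\in(0,1]$, system (2.1) with
$$
d(t)=d_c\,(-1+\varepsilon\cos\omega t)
$$
has at least $c(\varepsilon^2\rho^*)^{1/3}-C$ distinct, strictly positive solutions of period $2\pi/\omega$.

**Theorem 3.2 (Chaos below the exponent 2).** Let $\rho^*\ge0$, $k\in(0,1)$, $1\le p<2$ and $\delta>0$. There are $T,c_0>0$ and a non-negative $T$-periodic error $d\in C^\infty(\mathbb R)$ with $[d]_p\le\delta$ for which the following holds. To every $\sigma\in\{0,1\}^{\mathbb Z}$ corresponds a bounded solution $\rho^\sigma$ on $\mathbb R$ such that:

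1. if $\sigma_n\ne\tilde\sigma_{\tilde n}$, then $\max_{0\le t\le T}|W^\sigma(nT+t)-W^{\tilde\sigma}(\tilde nT+t)|\ge c_0$;
2. if $\sigma$ has period $N$, then $\rho^\sigma$ has period $NT$.

In particular, there are at least $2^N$ solutions of period $NT$ for every $N$.

**Remark 2.** Let $D^*(\rho^*)$ be the supremum of all $D$ such that (2.1) forgets its initial state under every uniformly continuous error with $|d|\le D$. Theorems 2.3, 3.1 and 3.2 give
$$
d_c\le D^*(\rho^*)<\infty\quad\text{for all }\rho^*\geq 0,\qquad D^*(\rho^*)=d_c+O\big((\rho^*)^{-1/2}\big)\quad\text{as }\rho^*\to\infty .
$$
Constant errors cannot reveal this threshold. For constant $b$, the computation (2.4) with $v=\rho-\rho^*-b/(1-\theta)$ gives $\mathcal L'\le-c\mathcal L$, whatever the size of $b$.

Both proofs use $\tau$ as the independent variable. Let $K(s)=(1-k)k^{\lfloor s\rfloor}$ for $s\ge0$ and $K(s)=0$ for $s<0$, so that $\int K=1$.

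**Lemma 3.3.** Let $b$ be bounded and continuous on $\mathbb R$. Suppose that $M(\tau)$ is continuous and lies between positive constants, and that
$$
\frac{dt}{d\tau}=\frac MA,\qquad M=K*(\theta M+B+b\circ t),\qquad f:=\theta M+b\circ t\ge0 \tag{3.1}
$$
on $\mathbb R$. Then (2.1) has a bounded solution $\rho\ge\inf f$ on $\mathbb R$ with total mass $M-B$. If $b$ is $T$-periodic and $t(\tau+S)=t(\tau)+T$, then $\rho$ is $T$-periodic and $\int_0^T\lambda(W)\,dt=S$.

*Proof.* The function $u(\tau)=(1-k)\sum_{n\ge0}k^nf(\tau-n)$ satisfies $u(\tau)=ku(\tau-1)+(1-k)f(\tau)$ and $\int_{\tau-1}^\tau u=K*f=M-B$. Shift $\tau$ so that $t(0)=0$, and put $\rho(t,x)=u(\tau(t)-x)$. In the periodic case, $M$, $f$ and $u$ have period $S$. ∎

### Proof of Theorem 3.1

We first consider a general sinusoid $b(t)=\bar b+\hat b\cos\omega t$ with $\hat b>0$, and put $\alpha=\omega\hat b/A$. For a parameter $\nu>0$, we seek
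$$
\omega t=y+\psi(y),\qquad y=\nu\tau,\qquad M=\frac{A\nu}{\omega}\big(1+\psi'(y)\big),
$$
where $\psi$ is $2\pi$-periodic with mean $\langle\psi\rangle=0$. Define
$$
\widehat K(\xi)=\int K(s)e^{-i\xi s}\,ds=\frac{(1-k)(1-e^{-i\xi})}{i\xi(1-ke^{-i\xi})},\qquad G=\frac{\widehat K}{1-\theta\widehat K}.
$$
Since $|\widehat K(\xi)|\le2/|\xi|$, we have $|G(\xi)|\le4/|\xi|$ for $|\xi|\ge4$. Let $H_\nu$ annihilate constants and multiply $e^{iny}$ by $G(n\nu)/(in\nu)$ for $n\ne0$. Comparing Fourier coefficients, the integral equation in (3.1) becomes the pair
$$
\psi=\alpha H_\nu\cos(y+\psi), \tag{3.2}
$$
$$
(1-\theta)\nu-\frac{\omega(B+\bar b)}{A}+\Psi(\nu)=0,\qquad \Psi(\nu):=-\alpha\langle\cos(y+\psi)\rangle. \tag{3.3}
$$

Assume $\nu\ge\nu_0\max\{1,\sqrt\alpha\}$, where $\nu_0\ge4$ will depend only on $k$. We work in real $L^2(\mathbb R/2\pi\mathbb Z)$ with normalized measure. There $\|H_\nu\|\le4/\nu^2$, and $H_\nu$ is norm continuous in $\nu$, because its multipliers are continuous and decay uniformly in $n$. By the contraction principle, (3.2) has a unique solution, which is continuous in $\nu$ and satisfies
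$$
\|\psi\|\le\frac{4\alpha}{\nu^2},\qquad \|\psi-\alpha H_\nu\cos y\|\le\frac{16\alpha^2}{\nu^4}.
$$
By the Cauchy–Schwarz inequality, the Fourier series of $\psi'$ converges absolutely, and $|\psi'|\le8\alpha/\nu^2\le\frac12$.

We have $|\cos(y+\psi)-\cos y+\psi\sin y|\le\psi^2/2$ and $\langle\sin y\,H_\nu\cos y\rangle=\operatorname{Re}G(\nu)/(2\nu)$. Therefore
$$
\Big|\frac{2\nu^2}{\alpha^2}\Psi(\nu)-\nu\operatorname{Re}G(\nu)\Big|\le\frac{48\alpha}{\nu^2}\le\frac{48}{\nu_0^2}.
$$
For $\nu\notin2\pi\mathbb Z$, a direct computation gives
$$
\frac1{\nu G(\nu)}=\frac12\cot\frac\nu2-\frac\theta\nu+i\Big(\kappa+\frac12\Big).
$$
At $\nu_j^\pm=2\pi j\pm\pi/2$, we thus have $\nu\operatorname{Re}G=\pm c_k+O(1/\nu)$ uniformly in $\theta$, where $c_k=2/(1+(1+2\kappa)^2)$. For $\nu_0$ large enough,
$$
\pm\Psi(\nu_j^\pm)\ge\frac{c_k\alpha^2}{4(\nu_j^\pm)^2}\qquad\text{whenever }\nu_j^-\ge\nu_0\max\{1,\sqrt\alpha\}. \tag{3.4}
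$$

Now take $\bar b=-B$ and $\hat b=\varepsilon B$. Choose $j_0$, depending only on $A,B,k,\omega$, so that (3.4) applies and $A\nu_j^-/(4\omega)>2B$ for $j\ge j_0$. Since $1-\theta\le B/\rho^*$, the left side of (3.3) changes sign on $[\nu_j^-,\nu_j^+]$ whenever
$$
j\ge j_0\quad\text{and}\quad(\nu_j^+)^3<\frac{c_k\alpha^2\rho^*}{4B}.
$$
There are at least $c(\varepsilon^2\rho^*)^{1/3}-C$ such indices. At each root, $\theta\ge\frac12$ gives $\theta M+b\circ t\ge A\nu/(4\omega)-2B>0$. Lemma 3.3 provides a strictly positive periodic solution with $\int_0^{2\pi/\omega}\lambda(W)\,dt=2\pi/\nu$. Different roots therefore give different solutions. ∎

### Proof of Theorem 3.2

The error will consist of short pulses. A pulse injects a lump of products, and $W$ drops when that lump reaches $x=1$. A second pulse sent at about that moment injects a mass that depends on whether it comes before or after the drop. A pair of pulses thus acts as a switch, and two switches per period produce a fold.

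**Step 0: the impulse response.** Let $h=\sum_{n\ge0}\theta^nK^{*(n+1)}$, so that $h=K+\theta K*h$. The integral equation in (3.1) holds if
$$
M=M^*+h*(b\circ t). \tag{3.5}
$$
We claim that $h-K$ is Lipschitz on $\mathbb R$ and that, for some $\mu>0$,
$$
ce^{-\mu s}\le h(s)\le Ce^{-\mu s},\qquad \operatorname{Var}_{[s,\infty)}h\le Ce^{-\mu s}\qquad(s\ge0). \tag{3.6}
$$
For $\theta=0$, take $e^{-\mu}=k$. For $\theta>0$, choose $\mu\in(0,\ln(1/k))$ so that $F=\theta Ke^{\mu s}$ has integral one, and put $\overline F(s)=\int_s^\infty F$. On $[0,\infty)$,
$$
he^{\mu s}=F/\theta+F*(he^{\mu s}),\qquad 1=\overline F+F*1 .
$$
The ratio $F/\overline F$ is $1$-periodic and lies between positive constants. Comparing the two Neumann series gives the bounds on $h$. The remaining claims follow from $ke^\mu<1$ and
$$
(K*h)'=(1-k)h-(1-k)^2\sum_{n\ge1}k^{n-1}h(\cdot-n).
$$
In particular, $h$ is uniformly Lipschitz on the intervals $[n,n+1)$, and
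$$
h(1-)-h(1+)=\chi:=(1-k)^2 .
$$

We will also use the following consequence. If $\ell\le\frac18$ and $|\Delta(r)-(r-s)|\le\ell(1+|r-s|)$ for all $r$, then
$$
\int_{r_0}^{r_0+1}|h(\Delta(r))-h(r-s)|\,dr\le C\ell\,e^{-\mu|r_0-s|/2}. \tag{3.7}
$$
Indeed, put $\ell_1=\ell(2+|r_0-s|)$. By Fubini's theorem, the integral is at most $2\ell_1$ times the variation of $h$ on $[r_0-s-\ell_1,\,r_0-s+1+\ell_1]$. This variation vanishes if $r_0-s\le-2$, and is at most $Ce^{-7\mu|r_0-s|/8}$ otherwise.

**Step 1: the error.** Take a large $L\in\mathbb N+\frac14$, put $\eta=e^{-3\mu L/2}$, and let $0<\varepsilon\le\eta$. *All constants below, including those in $O(\cdot)$, are independent of $L$, $\varepsilon$, $n$ and $\sigma$.* Define
$$
J(s)=\int_s^{s+1}h,\qquad J_0=J(\tfrac12),\quad J_1=J(L-1),\quad J_2=J(L-\tfrac52).
$$
By (3.6), $J_1$ and $J_2$ are comparable to $e^{-\mu L}$, so $\eta/J_1\to0$ as $L\to\infty$. Fix $a>0$, independent of $L$, with $7a\le\chi$ and $6aJ_1\le\chi J_2$. Set
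$$
\alpha_1=\alpha_3=0,\qquad \alpha_2=5aJ_1-\chi J_2\le-aJ_1,\qquad \alpha_4=2aJ_0 .
$$
The $n$-th group of pulses occupies the four intervals
$$
I_{n,i}=r_{n,i}+\varepsilon^2[\alpha_i,\alpha_i+\eta],\qquad (r_{n,1},\dots,r_{n,4})=\big(nL,\ nL+1,\ nL+\tfrac32,\ nL+\tfrac52\big).
$$
Choose a smooth $L$-periodic function $E$ supported in these intervals, with $\int_{I_{n,i}}E=\varepsilon$ and $0\le E\le2/(\eta\varepsilon)$. Define
$$
t(r)=\frac{M^*}{A}\int_0^r(1+h*E),\qquad b(t(r))=M^*E(r),\qquad T=t(L).
$$
Then $d=b/\kappa$ is smooth, non-negative and $T$-periodic. Since $0\le h*E\le C\varepsilon$,
$$
[d]_p^p\le C\eta^{1-p}\varepsilon^{2-p}. \tag{3.8}
$$

We parametrize solutions by $r$. For $\zeta\in L^\infty(\mathbb R)$ with $|\zeta|\le\frac14$, put $\tau(r)=\int_0^r(1+\zeta)$ and
$$
q_\zeta(r)=\int h\big(\tau(r)-\tau(s)\big)E(s)(1+\zeta(s))\,ds,\qquad \mathcal F\zeta=\frac{q_0-q_\zeta}{1+q_\zeta}.
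$$
Here $q_0=h*E$. We have $0\le q_\zeta\le C\varepsilon$ and $|\mathcal F\zeta|\le C\varepsilon$. If $\zeta=\mathcal F\zeta$, then
$$
M=M^*(1+q_\zeta)=M^*\,\frac{1+q_0}{1+\zeta} \tag{3.9}
$$
is continuous, satisfies $dt/d\tau=M/A$, and solves (3.5). By Lemma 3.3, it defines a solution of (2.1).

**Step 2: a constrained fixed point.** Define
$$
z_{n,i}(\zeta)=\varepsilon^{-2}\int_{I_{n,i}}E\zeta,\qquad x_n=z_{n,2}.
$$
Let $N_0=[a,3a]$ and $N_1=[4a,6a]$, with nearest-point projections $\Pi_0$ and $\Pi_1$. For a given $\sigma$, the set
$$
\mathcal Z=\{\zeta:\ |\zeta|\le\tfrac14,\ x_n(\zeta)\in N_{\sigma_n}\text{ for all }n\}
$$
is nonempty, convex, and compact and metrizable in the weak* topology. On it define
$$
\begin{aligned}
e_n&=x_{n+1}(\zeta)-x_{n+1}(\mathcal F\zeta),\qquad y_n=\Pi_{\sigma_n}\big(x_n(\zeta)+(-1)^{\sigma_n}e_n\big),\\
\mathcal G\zeta&=\mathcal F\zeta+\varepsilon\sum_n\big(y_n-x_n(\mathcal F\zeta)\big)\mathbf 1_{I_{n,2}} .
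\end{aligned}
$$
Then $x_n(\mathcal G\zeta)=y_n$ and $|\mathcal G\zeta|\le C\varepsilon$. So $\mathcal G$ maps $\mathcal Z$ into itself for large $L$.

If $\zeta_j\to\zeta$ weak*, then $\tau_j\to\tau$ pointwise. For each $r$, dominated convergence gives $h(\tau_j(r)-\tau_j(\cdot))\to h(\tau(r)-\tau(\cdot))$ in $L^1$. Hence $q_{\zeta_j}\to q_\zeta$ and $\mathcal G\zeta_j\to\mathcal G\zeta$ pointwise and boundedly, and $\mathcal G$ is weak* continuous.

The Schauder–Tychonoff theorem gives a fixed point $\zeta=\mathcal G\zeta$. If $\sigma$ has minimal period $N$, we apply the theorem to the invariant subset of $NL$-periodic elements of $\mathcal Z$. The fixed point satisfies $|\zeta|\le C\varepsilon$, so $z_{n,i}:=z_{n,i}(\zeta)=O(1)$. It also satisfies $\zeta=\mathcal F\zeta$ outside the intervals $I_{n,2}$. It remains to show that all $e_n$ vanish.

**Step 3: timing of the pulses.** Write $q_\zeta-q_0=S_1+S_2$, where
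$$
S_1(r)=\int\big[h(\tau(r)-\tau(s))-h(r-s)\big]E(s)(1+\zeta(s))\,ds,\qquad S_2=h*(E\zeta).
$$
We have $|S_2|\le C\varepsilon^2$. Since $|\tau(r)-\tau(s)-(r-s)|\le[\zeta]_1(1+|r-s|)$, estimate (3.7) gives $[S_1]_1\le C\varepsilon[\zeta]_1$. Also $[\zeta-\mathcal F\zeta]_1\le C\varepsilon^3$. Thus $[\zeta]_1\le C\varepsilon[\zeta]_1+C\varepsilon^2$, and for large $L$,
$$
[\zeta]_1\le C\varepsilon^2,\qquad [S_1]_1\le C\varepsilon^3 .
$$
In $S_2$ we replace $h(r-s)$, for $s\in I_{m,l}$, by $h(r-r_{m,l})$, using (3.7) again. This gives
$$
\Big[\zeta+\varepsilon^2\sum_{m,l}z_{m,l}\,h(\cdot-r_{m,l})\Big]_1\le C\varepsilon^3 .
$$
Let $i\in\{2,4\}$, $r\in I_{n,i}$ and $s\in I_{n,i-1}$. The integral $\int_s^r\zeta$ differs from the integral over $[r_{n,i-1},r_{n,i}]$ by $O(\varepsilon^3)$. Therefore
$$
r-s=1+\varepsilon^2\big(\alpha_i+O(\eta)\big),\qquad \tau(r)-\tau(s)=1+\varepsilon^2\big(\alpha_i-X_{n,i}+O(\eta)\big), \tag{3.10}
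$$
where $X_{n,i}=\sum_{m,l}z_{m,l}\,J(r_{n,i-1}-r_{m,l})$.

**Step 4: the switches.** Let $r\in I_{n,i}$. Only $s\le r$ contributes to $S_1(r)$. For $s$ in a group $m\le n-2$, both arguments of $h$ are at least $\frac34(r-s)\ge\frac34(2L-3)$. These groups contribute $O(\varepsilon\eta)$ in total.

For $s\in I_{m,l}$ with $m\in\{n-1,n\}$, both arguments are non-negative and lie within $CL\varepsilon^2\le C\varepsilon$ of $r_{n,i}-r_{m,l}$. This number equals $1$ when $m=n$ and $(l,i)$ is $(1,2)$ or $(3,4)$. In every other case it is zero or has distance at least $\frac14$ from $\mathbb Z$. Both arguments then lie in one interval $[j,j+1)$, and the contribution is $O(\varepsilon^2)$.

It follows that $z_{n,1}$ and $z_{n,3}$ are $O(\eta)$, and that for $i\in\{2,4\}$,
$$
\mathcal F\zeta(r)=\int_{I_{n,i-1}}\big[h(r-s)-h(\tau(r)-\tau(s))\big]E(s)\,ds+O(\varepsilon\eta).
$$
For large $L$, both $|\alpha_2|$ and $|\alpha_4|$ exceed any fixed multiple of $\eta$. By (3.10), there is a constant $C_1$ such that
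$$
z_{n,i}(\mathcal F\zeta)=\chi\big(\mathbf 1_{\alpha_i<0}-\mathbf 1_{\alpha_i<X_{n,i}}\big)+O(\eta)\qquad\text{if }|X_{n,i}-\alpha_i|\ge C_1\eta. \tag{3.11}
$$
Since $J(s)=0$ for $s\le-1$, we also have
$$
X_{n,4}=J_0x_n+O(e^{-\mu L}),\qquad X_{n+1,2}=J_1x_n+J_2z_{n,4}+O(\eta).
$$
Apply (3.11) first to $z_{n,4}=z_{n,4}(\mathcal F\zeta)$ and then to $x_{n+1}(\mathcal F\zeta)$. For large $L$, this gives the following values at the endpoints of $N_0$ and $N_1$, each up to $O(\eta)$.

| $x_n(\zeta)$ | $z_{n,4}$ | $X_{n+1,2}-\alpha_2$ | $x_{n+1}(\mathcal F\zeta)$ |
|---|---|---|---|
| $a$ | $0$ | at least $2aJ_1$ | $0$ |
| $3a$ | $-\chi$ | $-2aJ_1$ | $\chi$ |
| $4a$ | $-\chi$ | $-aJ_1$ | $\chi$ |
| $6a$ | $-\chi$ | $aJ_1$ | $0$ |

**Step 5: conclusion.** We know that $x_{n+1}(\zeta)\in[a,6a]$ and $\chi\ge7a$. By the table, $(-1)^{\sigma_n}e_n$ is positive if $x_n$ is the left endpoint of $N_{\sigma_n}$, and negative if it is the right endpoint. Both cases contradict
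$$
x_n=\Pi_{\sigma_n}\big(x_n+(-1)^{\sigma_n}e_n\big).
$$
So every $x_n$ is an interior point, which forces $e_n=0$. Hence $\zeta=\mathcal F\zeta$, and Lemma 3.3 gives a solution $\rho^\sigma$ with property 2.

Suppose $\sigma_n\ne\tilde\sigma_{\tilde n}$. Then $|x_n(\zeta)-x_{\tilde n}(\tilde\zeta)|\ge a$, so $|\zeta(nL+r)-\tilde\zeta(\tilde nL+r)|\ge a\varepsilon$ for some $r\in I_{0,2}$. By (3.9), property 1 holds with $c_0=M^*a\varepsilon/2$.

Finally, fix $L$ large enough for all the steps above. Since $p<2$, estimate (3.8) gives $[d]_p\le\delta$ for small $\varepsilon$. ∎

## 4. Numerical study of incremental stability with measurement error

We use the upwind scheme of [4, 8]. Let $\Delta x=1/J$ with $J\in\mathbb N$, let $t^n=n\Delta t$, and assume the CFL condition
$$
A\,\Delta t\le B\,\Delta x. \tag{4.1}
$$
With $W^n=\Delta x\sum_{j=1}^J\rho_j^n$, $\lambda^n=\lambda(W^n)$, $r^n=\lambda^n\Delta t/\Delta x$ and $b^n=\kappa d^n$, the scheme is
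$$
\begin{cases}
\rho_j^{n+1}=(1-r^n)\rho_j^n+r^n\rho_{j-1}^n,&1\le j\le J,\\
\rho_0^n=k\rho_J^n+(1-k)\big(\theta(B+W^n)+b^n\big),&n\ge0 .
\end{cases} \tag{4.2}
$$
It preserves non-negativity if $d^n\ge-\theta d_c$. The discrete version of $\|\cdot\|_*$ is
$$
\|\vec\rho\|_{*,\Delta x}=\Delta x\sum_{j=1}^J|P_j|,\qquad P_j=\Delta x\sum_{i=1}^j\rho_i+\kappa\,\Delta x\sum_{i=1}^J\rho_i .
$$

**Theorem 4.1 (Discrete incremental stability).** Let $\rho^*\ge0$, $k\in(0,1)$, $R>0$ and $0\le D<d_c$, and assume (4.1). The constants below do not depend on $n$, $\Delta t$ or $\Delta x$.

1. Any two non-negative solutions of (4.2), with initial values at most $R$ and errors $|d_i^n|\le D$, satisfy
$$
\|\vec\rho_1^{\,n}-\vec\rho_2^{\,n}\|_{*,\Delta x}\le2e^{-\gamma t^n}\|\vec\rho_1^{\,0}-\vec\rho_2^{\,0}\|_{*,\Delta x}+C\max_{s<n}|d_1^s-d_2^s| .
$$
2. Let $d$ be Lipschitz with $|d|\le D$. Let $\rho$ solve (2.1) with initial data of bounded variation, and let $\bar\rho^{\,n}$ be its vector of cell averages at time $t^n$. If the solution of (4.2) with $d^n=d(t^n)$ and $\vec\rho^{\,0}=\bar\rho^{\,0}$ is non-negative, then
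$$
\sup_{n\ge0}\|\vec\rho^{\,n}-\bar\rho^{\,n}\|_{*,\Delta x}\le C\Delta x .
$$

*Proof.* We have $r^n\le1$. By induction, $\rho_j^n\le\max\{R,\rho^*+\kappa D/(1-\theta)\}$. This gives a bound $\overline M$ independent of the mesh, and we define $\eta,\beta,\gamma$ as in the proof of Theorem 2.3. Summing (4.2) gives the exact analogue of (2.5),
$$
P_j^{n+1}=P_j^n+\Delta t\big(A\theta+\lambda^n(b^n-\rho_j^n)\big). \tag{4.3}
$$
With $Z$, $m$ and $g$ defined as before,
$$
Z_j^{n+1}=(1-r_1^n)Z_j^n+r_1^nZ_{j-1}^n+\Delta t\,\lambda_1^n\big(m^ng_j^n+b_1^n-b_2^n\big).
$$
Moreover $Z_0=\kappa m$, $Z_J=(1+\kappa)m$ and $\Delta x\sum_{j=1}^J|g_j|\le1-\eta$.

Let $\omega_j=1+\beta(1-(j-1)\Delta x)$ and $\mathcal V^n=\Delta x\sum_{j=1}^J\omega_j|Z_j^n|$. Summation by parts gives
$$
\sum_{j=1}^J\omega_j\big(|Z_{j-1}|-|Z_j|\big)=(1+\beta)|Z_0|-|Z_J|-\beta\,\Delta x\sum_{j=1}^J|Z_j| .
$$
The coefficient of $|m^n|$ is therefore the same as in (2.9), and
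$$
\mathcal V^{n+1}\le(1-s_n)\mathcal V^n+s_n\,\frac4\beta|b_1^n-b_2^n|,\qquad s_n=\frac{\beta\lambda_1^n\Delta t}{2}\in[\gamma\Delta t,1]. \tag{4.4}
$$
Iteration proves part 1.

For part 2, the bound on $M$ and (2.2) show that $u$ is bounded. Hence $W$ and $\theta M+b$ are Lipschitz. By (2.2), the variations $V_l$ of $u$ on $(l,l+1)$ satisfy $V_l\le kV_{l-1}+C$. So $\rho(t,\cdot)$ has uniformly bounded variation.

Integrate (2.5) over $[t^n,t^{n+1}]$ at $x=j\Delta x$. By (4.1), the values of $\rho$ that cross this point during the step come from cell $j$. Thus the cell averages satisfy (4.3) up to a residual $\Delta t\,R_j^n$, where
$$
|R_j^n|\le C\big(\Delta t+\operatorname{osc}_{\text{cell }j}\rho(t^n,\cdot)\big),\qquad \Delta x\sum_j|R_j^n|\le C\Delta x .
$$
Repeat the argument of part 1 with $\vec\rho_2^{\,n}=\bar\rho^{\,n}$, taking $\overline M$ large enough for both masses. We obtain $\mathcal V^0=0$ and $\mathcal V^{n+1}\le(1-\gamma\Delta t)\mathcal V^n+C\Delta t\,\Delta x$. Hence $\mathcal V^n\le C\Delta x$. ∎

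## 5. Examples

### 5.1. Example 1

The second experiment in the arXiv version of [8] uses $A=B=1$, $\rho^*=1$ and $d(t)=2.4\times10^{-3}\sin t$. For every $0<k\le0.995$ we have $\|d\|_\infty\le\theta d_c=(1-k)/(2k)$. By Remark 1 and Corollary 2.5, all non-negative initial data in $L^2$ lead exponentially fast to one and the same $2\pi$-periodic solution. For data of bounded variation and under (4.1), the upwind scheme has error $O(\Delta x)$ in $\|\cdot\|_{*,\Delta x}$ for all time.

### 5.2. Example 2

A bias is not needed for multiple periodic responses. Fix $\Gamma,\omega>0$ and take
$$
d(t)=\kappa^{-1}\Gamma\sqrt{\rho^*}\cos\omega t .
$$
Equation (3.3) becomes $(1-\theta)(\nu-\nu^*)+\Psi(\nu)=0$, with $\nu^*=\omega M^*/A$. Consider the window $|\nu-\nu^*|\le\Lambda:=c_k\Gamma^2/(8B)$. There the first term has modulus at most $c_k\Gamma^2/(8\rho^*)$, while the lower bound in (3.4) is $(1+o(1))\,c_k\Gamma^2/(4\rho^*)$ as $\rho^*\to\infty$. Also $\theta M+b\circ t\ge(\frac12-o(1))\rho^*$.

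For large $\rho^*$, every interval $[\nu_j^-,\nu_j^+]$ in the window therefore yields a strictly positive periodic solution, and there are at least $\Lambda/\pi-2$ of them. So a zero-mean sinusoid whose amplitude is an arbitrarily small fraction of a large set point can produce arbitrarily many periodic regimes.

## 6. Conclusion

For the velocity $A/(B+W)$ and $k\in(0,1)$, the closed loop is ISS under all bounded errors, but it need not forget its initial state. For non-negative solutions and bounded, uniformly continuous errors, we identified two sharp thresholds for forgetting. The amplitude $B(1-k)/k$ is the largest that works for all equilibria. The exponent $2$ is the smallest for which a small uniformly local $L^p$-norm suffices, and below it chaos occurs. Under the amplitude threshold and the CFL condition, the upwind scheme inherits the contraction. We have not determined the exact critical amplitude at a fixed equilibrium, nor treated the endpoint $\|d\|_\infty=d_c$.
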